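# COMMUNITY EXTRACTION WITH AN ARBITRARY INDEPENDENT BACKGROUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** Community extraction judges a community by the edges that touch it, yet its minimax theory also prescribes the law of all the other edges. We show that this law can be arbitrary if the two sets of edges are independent. Let the community have at least $\beta n$ nodes and known inner and crossing edge probabilities $p>q$, with Kullback–Leibler divergence $D$. Assume that $p/q$ is bounded, $p$ is bounded away from one and $\beta nD\to\infty$. When $\liminf\beta nD/\log(1/\beta)>2$, we find the exact exponent of the minimax risk over all independent backgrounds, for estimators that are given one member of the community. It equals the exponent for an Erdős–Rényi background, and the constant 2 cannot be lowered. Without a known member, a list of $(1+\epsilon)/\beta$ sets attains the same exponent. In particular, a clique with crossing probability $1/2$ is recoverable at size $(2+\epsilon)\log_2n$, whereas dependent backgrounds are known to require order $\sqrt n$. Finally, consider sufficiently small communities, far above the threshold, whose size is known within a factor of two. For these, mutual information $\lambda(\beta n)^2D$ between the two sets of edges, with $0<\lambda\le1$ fixed, raises the minimax risk to $(\lambda+o(1))\beta$. The estimators use exhaustive search.

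*Key words and phrases:* background nodes, community extraction, minimax risk, semirandom model.

## 1. Introduction

Many networks contain a tight group of nodes surrounded by a background about which little is known. Zhao et al. (2011) introduced community extraction for such data. Their criterion deliberately ignores the edges with both ends outside the candidate community.

Yuan, Liu, Li and Ma, henceforth YLLM, developed the minimax theory of this problem, building on Zhang and Zhou (2016) and Gao et al. (2017). In their single extraction model, the community has at least about $\beta n$ nodes. Pairs inside it are linked with probability $p$, and all other pairs with probability $q$. With $I_{t^*}$ the Chernoff information of these two laws, they obtain the rate

$$\exp\{-(1+o(1))\beta nI_{t^*}\}\tag{1.1}$$

under conditions that include

$$\beta^2nI_{t^*}/\log(1/\beta)\to\infty.\tag{1.2}$$

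For the same background, known community size and bounded likelihood ratios, Hajek et al. (2017) located the threshold for consistency at $\beta nD=2\log(1/\beta)$. Recent minimax results for general block models, such as Liu et al. (2026), also specify the law of every edge.

Unrestricted backgrounds have been studied in the semirandom model of Feige and Kilian (2001), where the background may be chosen after seeing the other edges. A background can contain copies of the community, so one either supplies a member of the community or allows a short list of answers (Charikar et al., 2017). For cliques with crossing probability $1/2$, Steinhardt (2017) proved that recovery from a random member is possible at size $\omega(\sqrt{n\log n})$ and impossible at size $o(\sqrt n)$. Polynomial-time algorithms now reach order $\sqrt{n\log n}$ (Buhai et al., 2023; Błasiok et al., 2024; Guruswami and Wang, 2025). For fixed $p$ and $q$, this is the scale of (1.2). We know of no earlier guarantee for arbitrary independent backgrounds below the scale $\sqrt n$.

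In this paper, we ask how far the signal condition and the background model of YLLM can be relaxed together. We work with known $p\asymp q$ bounded away from one, assume $\beta nD\to\infty$, and place no limit on computation.

First, we allow any background that is independent of the edges touching the community. Given one member, the Erdős–Rényi exponent is attained all the way down to the threshold of Hajek et al. (2017). In particular, (1.1) holds when $\beta^2$ in (1.2) is replaced by $\beta$. Second, matching lower bounds show that neither the exponent nor the threshold can be improved. Third, we show that independence cannot be dropped, and in a range of small communities we determine the exact cost of dependence. Thus the jump from $\log n$ to $\sqrt n$ in the semirandom clique problem is caused entirely by dependence.

The main difficulty is initialization. The background may contain exponentially many sets that are denser than the community, so likelihood maximization and the usual union bounds fail. Our algorithm exposes nodes in stages and discards the evidence of those that agree with too many candidates. A true member rarely agrees with many false candidates, because its edges are independent of them.

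Section 2 describes the algorithms, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material below.

## 2. Algorithms for community extraction

### 2.1 Notation

Let $\beta\in(0,1/2]$, suppose that $m=\beta n$ is an integer, and put $L=\log(1/\beta)$. Let $D=D(p\|q)$ be the Kullback–Leibler divergence of $\mathrm{Bern}(p)$ from $\mathrm{Bern}(q)$. Define

$$I_t=-\log\{q^tp^{1-t}+(1-q)^t(1-p)^{1-t}\},\qquad \Lambda=\max_{0\le t\le1}(mI_t-tL),$$

and let $t^*$ maximize $I_t$.

Put $y(1)=\log(p/q)$ and $y(0)=\log\{(1-p)/(1-q)\}$. For an adjacency matrix $A$ and disjoint sets $W,T$, write

$$Y(W,T)=\sum_{u\in W,\,v\in T}y(A_{uv}).$$

For a node $u$ and any set $S$, write $Y(u,S)=Y(\{u\},S\setminus\{u\})$.

A *contest at level $x$* between distinct sets $S,S'$ is decided as follows. Let $W$ be the larger of $S\setminus S'$ and $S'\setminus S$, with ties broken by a fixed rule. The set containing $W$ wins if $Y(W,S\cap S')\ge x|W|$, and the other set wins otherwise.

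### 2.2 A model with an unrestricted background

Let $C\subset[n]$ be the community, with unknown size $k\ge m$. A pair is *inner* if both of its nodes are in $C$, and *crossing* if exactly one is. Let $A_C$ collect the entries of $A$ on these pairs, and let $A_{-C}$ collect the others. We assume that

$$\text{the entries of }A_C\text{ are independent, }\mathrm{Bern}(p)\text{ if inner and }\mathrm{Bern}(q)\text{ if crossing}.\tag{2.1}$$

Except in Section 3.3, the background $A_{-C}$ is independent of $A_C$. Its law is otherwise arbitrary and unknown, and may depend on $C$. The algorithms know $p,q,m$ and use small tuning constants $\epsilon,\theta,\delta,\gamma$.

### 2.3 Refinement algorithm

A known member of $C$ is called a *seed*. Like the algorithm RACEn of YLLM, we initialize with one node left out.

**Algorithm 1.**

**Input:** $A$ and a seed $v$. **Output:** A set $\hat C$.

1. Apply Algorithm 2 to the network without $v$, independently $\lceil2/(\epsilon\theta)\rceil$ times. Let $\mathcal L$ be the union of the outputs.
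2. Let $\tilde C$ maximize $Y(v,S)$ among the sets $S\in\mathcal L$ with $Y(v,S)\ge L$. If there is none, let $\tilde C=\emptyset$.
3. Hold contests at level $L$ between all sets $S$ with $|S\triangle\tilde C|\le3\epsilon|\tilde C|$. Let $\rho(S)$ be the largest value of $|S\triangle S'|$ over the sets $S'$ that beat $S$, or zero if there is none. Return a minimizer of $\rho$.

Nodewise voting would be unsafe in step 3, because a background node can be linked to every false member of $\tilde C$. We instead use estimation by pairwise tests, in the manner of Le Cam and Birgé (see Birgé, 2006). Every contest involving $C$ depends only on $A_C$.

### 2.4 Initialization algorithm

We use the graph cloning device of Brennan et al. (2019). Let $\Delta=p-q$, $p_1=p-\epsilon\Delta$ and $p_2=q(1+\epsilon\Delta/p)$. Put $P'=\mathrm{Bern}(p_1)\otimes\mathrm{Bern}(p_2)$ and $Q'=\mathrm{Bern}(q)^{\otimes2}$. Replace each edge by an independent draw from $\{(1-q)P'-(1-p)Q'\}/\Delta$, and each non-edge by one from $(pQ'-qP')/\Delta$. These are probability laws, since $(1-p)/(1-q)\le P'/Q'\le p/q$.

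This produces two networks whose entries touching $C$ are all independent. They satisfy (2.1) with parameters $(p_1,q)$ and $(p_2,q)$, respectively. Let $Y_1$ and $D_1$ denote $Y$ and $D$ for the first copy, and set

$$\Gamma=e^{\epsilon mD},\qquad z=(1-3\epsilon)mD_1,\qquad M=\lceil\theta m\rceil,\qquad m_0=\lceil(1-\epsilon)m\rceil.$$

A node $u$ *supports* $S$ if $Y_1(u,S)\ge z$. Two sets are *apart* if $|S\cap S'|\le\delta m$, and *close* if $|S\triangle S'|\le\delta\max(|S|,|S'|)$.

**Algorithm 2.**

**Input:** A network. **Output:** A list of sets.

1. Clone the network. Independently place each node in one of the groups $U_1,\dots,U_M$, with probability $3/m$ each, and otherwise in $V_0$.
2. From the first copy on $V_0$, compute the family $\mathcal F$ of Proposition 1 below.
3. Using the second copy, hold a contest at level 0 between any two sets of $\mathcal F$ that are neither close nor apart. Among the undefeated sets, take a maximal family $\mathcal V$ whose members are pairwise apart.
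4. Give each set in $\mathcal V$ weight one. In round $i=1,\dots,M$:
   - Let $\pi_i$ be the normalized weights. Call $S$ *heavy* if $\pi_i(S)>\beta/\Gamma^2$, and *light* otherwise.
   - Call $u\in U_i$ *selective* if the light sets that it supports have total $\pi_i$-weight at most $\beta/\Gamma$.
   - Multiply by $\Gamma$ the weight of each light set supported by some selective node of $U_i$.
5. Return the sets that were heavy in at least $M/8$ rounds.

Reweighting only when the affected weight is small is an idea familiar from Clarkson (1995). Here it limits the influence of the background nodes, whatever their edges are.

## 3. Theoretical guarantee of algorithms

### 3.1 Parameter space and loss function

Let $\Theta_n$ contain all communities of size at least $m$, with all independent backgrounds. As in YLLM, the loss is the misclassification proportion. For a seed $v$ drawn uniformly from $C$, independently of $A$, define

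$$R_n=\inf_{\hat C}\sup_{\Theta_n}\frac1n\,\mathbb E|\hat C(A,v)\triangle C|.$$

Estimators may be randomized.

**Assumption 1.** *For constants $B_0,\epsilon_0>0$, we have $q<p\le\min(B_0q,1-\epsilon_0)$. Moreover, $mD\to\infty$.*

**Assumption 2.** *$\liminf mD/L>2$.*

Under Assumption 1, $D\asymp I_{t^*}\asymp(p-q)^2/p$. Both sparse and dense networks are allowed.

### 3.2 Asymptotic minimax risk

**Theorem 1.** *Under Assumptions 1 and 2, for every $\zeta>0$ there are tuning constants such that, for large $n$, Algorithm 1 satisfies*

$$\frac1n\,\mathbb E|\hat C\triangle C|\le\beta\exp(-\Lambda+2\zeta mD),$$

*uniformly over $\Theta_n$ and over every fixed seed $v\in C$. Here $\Lambda\asymp mD$.*

The next theorem shows that this cannot be improved.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(i) Under Assumption 2, $R_n\ge\beta\exp\{-\Lambda-O(\sqrt{mD})\}$.*

*(ii) If $\limsup mD/L<2$, then $\liminf R_n/\beta>0$.*

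*Both bounds hold even if the background is Erdős–Rényi with parameter $q$ and $k\in\{m,m+1\}$.*

Theorem 2 adapts standard arguments to the presence of a seed. In particular, the constant 2 and the exponent $\Lambda+L$ occur in the recovery conditions of Hajek et al. (2017). What is new is that they are attainable for every independent background.

**Corollary 1.** *Under Assumptions 1 and 2,*

$$R_n=\beta\exp\{-(1+o(1))\Lambda\}.$$

*This has the form (1.1) if and only if $\beta nI_{t^*}/\log(1/\beta)\to\infty$.*

The seed can be exchanged for a list of nearly minimal length.

**Corollary 2.** *Under Assumptions 1 and 2, for every fixed $\epsilon\in(0,1)$ one can compute from $A$ alone a list $\mathcal L$ of at most $(1+\epsilon)/\beta$ sets such that*

$$\sup_{\Theta_n}\frac1n\,\mathbb E\min_{S\in\mathcal L}|S\triangle C|\le\beta\exp\{-(1+o(1))\Lambda\}.$$

*For any list of at most $(1-\epsilon)\lfloor1/\beta\rfloor$ sets, the left side is at least $\epsilon\beta$.*

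**Corollary 3.** *Let $p=1$, $q=1/2$ and $(2+\epsilon)\log_2n\le m\le n/2$, with $\epsilon>0$ fixed. Uniformly over independent backgrounds, $C$ can be recovered exactly from any one member with probability tending to one. Without a seed, a list of at most $(1+\epsilon)n/m$ sets contains $C$ with probability tending to one.*

**Remark 1.** The background may contain any number of further communities, of any sizes and densities. Theorem 1 therefore also applies to the model of YLLM with $K>2$, for a community whose connection probability to every other group is $q$.

### 3.3 The cost of dependence

Now keep (2.1), but allow $A_{-C}$ to depend on $A_C$. Define $R_n(\lambda)$ like $R_n$, with the supremum taken over $m\le k\le2m$ and over all joint laws whose mutual information satisfies

$$\mathcal I(A_C;A_{-C})\le\lambda m^2D.$$

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(i) If $m^5D^2=o(n^2)$, then $R_n(\lambda)\ge(1-o(1))\lambda\beta$, uniformly in $\lambda\in[0,1]$.*

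*(ii) If $mD/L\to\infty$, then $R_n(\lambda)\le(\lambda+o(1))\beta$ for each fixed $\lambda\in(0,1]$.*

**Remark 2.** For fixed $p$ and $q$, both conditions hold when $\log n\ll m\ll n^{2/5}$. Each $mD$ nats of dependence then suffice to mislead one seed, and on average no cheaper way exists. By (i), the exponent in Corollary 1 can survive in this range only if $\lambda\le e^{-(1+o(1))\Lambda}$.

### 3.4 Consistency property of the initial algorithm

Write $C_0=C\cap V_0$ and $k_0=|C_0|$. A split is *safe* if $k_0\ge(1-\epsilon)k$, and *useful* if at least $M/2$ groups meet $C$. An event is *negligible* if its probability is at most $e^{-cm^2D}$, where $c>0$ may depend on the tuning constants.

Both propositions assume Assumptions 1 and 2 and an independent background, and are conditional on a safe split. The tuning constants are chosen as in Section S1.

**Proposition 1.** *From the first copy on $V_0$, one can compute a family $\mathcal F$ of subsets of $V_0$, each of size at least $m_0$, such that*

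$$\sum_{S\in\mathcal F}e^{-\gamma|S|mD}\le1\tag{3.1}$$

*and the event $C_0\notin\mathcal F$ is negligible.*

**Proposition 2.** *Algorithm 2 returns at most $8\Gamma^2/\beta$ sets. Outside a negligible event, exactly one set $S^*\in\mathcal V$ is close to $C_0$, all the others are apart from $C_0$, and $S^*$ is returned if the split is useful.*

## 4. Conclusion

For known $p\asymp q$, an arbitrary independent background changes neither the consistency threshold nor the minimax exponent of extraction from a seed. Dependence can destroy the exponential rate, and Theorem 3 quantifies this for small communities.

We have not treated $p\gg q$, unknown $p$ and $q$, or the boundary $mD\sim2L$. We do not claim that the size restriction in Theorem 3(i) is optimal. The algorithms are not efficient, and at the size in Corollary 3 no efficient algorithm is known even for an Erdős–Rényi background.

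## Supplementary Material

### S1. Preliminaries

We fix $\zeta,\epsilon,\theta,\delta,\gamma$ in this order, each sufficiently small given its predecessors, and then take $n$ large. Put $d=\lceil17/(\epsilon^2\theta)\rceil$. The constants $B,B_s,c_0$ and those in $O(\cdot)$ depend only on the assumptions, and $B_s$ also on $s$. Since $D$ is bounded, $m\to\infty$.

The function $y$ is bounded. The quantities $D$, $D(q\|p)$, $I_{1/2}$ and $\mathbb Ey^2$, under either Bernoulli law, are all of order $\Delta^2/p$. Consider $N$ distinct inner or crossing pairs $e_j$ and coefficients $|a_j|\le s$. A second-order expansion of the exponential gives

$$\mathbb E\exp\Big\{\sum_ja_jy(A_{e_j})\Big\}\le e^{B_sND}.\tag{S.1}$$

By definition,

$$\mathbb Ee^{-ty}=e^{-I_t}\ \text{ for inner pairs},\qquad\mathbb Ee^{(1-t)y}=e^{-I_t}\ \text{ for crossing pairs}.\tag{S.2}$$

In particular, $\mathbb Ee^y=1$ for crossing pairs.

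The same expansion and the concavity of $I_t$ give, on $[0,1]$,

$$tD-Bt^2D\le I_t\le\min\{tD,B(1-t)D\}.$$

Hence a sum $Y$ over $N$ inner pairs satisfies

$$\mathbb P\{Y<(1-x)ND\}\le e^{-c_0x^2ND},\qquad0<x\le1.\tag{S.3}$$

Under Assumption 2, it also follows that $c_0mD\le\Lambda\le mD$, and that both $t^*$ and the maximizer defining $\Lambda$ are at most $1-c_0$.

The bounds (S.1)–(S.3) apply to each copy with its own parameters. Convexity gives

$$D\ge D_1\ge D-\epsilon\{D+D(q\|p)\}=(1-O(\epsilon))D.$$

For the second copy, $I_{1/2}\ge c_0\epsilon^2D$.

### S2. Proof of Proposition 1

In this proof only, write $C,k,m,D,Y,L$ for $C_0,k_0,m_0,D_1,Y_1,\log(n/m_0)$. For small $\epsilon$, there is a constant $\kappa\in(0,1/2)$ with

$$mD-2L\ge\kappa mD.$$

Put $a=\kappa/100$ and $\alpha=a^2/B_1$, and let $\eta>0$ be small.

We construct a randomized procedure that guesses $C$. Call a guess *cheap* if, outside a negligible event, its success probability given the data is at least $e^{-O(\eta)kmD}$. It suffices to guess $C$ cheaply. Indeed, take $\eta$ small relative to $\gamma$, and let $\mathcal F$ contain each set $S$ of size at least $m$ that is guessed with probability at least $e^{-\gamma|S|mD}$. These probabilities sum to at most one, which implies (3.1).

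Since $\log n+k=o(kmD)$, it is cheap to guess a bounded number of integers in $[n]$, or a subset of a known set of size at most $k$. We begin by guessing $k$.

**Step 1: a large subset of $C$ suffices.** For $K\subset C$, define

$$N(K)=\{u\in V_0\setminus K:Y(u,K)\ge(1-\eta)|K|D\}.$$

Outside a negligible event, every $K\subset C$ with $\alpha m\le|K|\le m$ satisfies

$$|C\setminus(K\cup N(K))|\le\eta^2k,\qquad|N(K)\setminus C|\le ke^{(L-|K|D)_++2\eta mD}.\tag{S.4}$$

To see this, fix $K$. By (S.3), the first bound fails with probability at most $2^k\exp(-c_0\alpha\eta^4kmD)$. The second count is binomial, with mean at most $ne^{-(1-\eta)|K|D}$. The inequality $\mathbb P(X\ge x)\le(e\mathbb EX/x)^x$ bounds its failure probability by $e^{-k(\eta mD-1)}$. Since $mD\to\infty$, both bounds survive a union over the $2^k$ choices of $K$.

Suppose we know $K\subset C$ with $m/2\le|K|\le m$. Then $|K|D\ge L$, so $|N(K)|\le2ke^{2\eta mD}$. There are at most $e^{2\eta kmD+O(k)}$ possibilities for $C\cap N(K)$, and at most $e^{\eta^2kL+O(k)}$ for the missed members. Thus $C$ can be guessed cheaply.

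If $k\ge m/\eta$, a uniformly random $m$-set is a cheap guess of such a $K$, since it succeeds with probability at least $e^{-m(L+1)}$. So assume $k<m/\eta$. We start with $K=\emptyset$ and show how to add at least $\alpha m$ members cheaply while $|K|<m/2$. At most $\lceil1/\alpha\rceil$ additions are needed, and $\alpha$ does not depend on $\eta$.

**Step 2: a family that must become empty.** Fix $K\subset C$, either empty or of size in $[\alpha m,m/2)$. Condition on $N=N(K)$, satisfying (S.4) if $K\ne\emptyset$. This exposes no pair within $N$. The set $N$ has at least $h=\lfloor m-|K|-\eta m\rfloor\ge m/3$ members of $C$, and

$$|N|\le me^{L'},\qquad\text{where }L'=(L-|K|D)_++3\eta mD.$$

Considering the two signs of $L-|K|D$ gives $hD-2L'\ge(\kappa-8\eta)mD$.

Let $b=\lceil\eta m\rceil$ and $s_i=\lceil am\rceil+ib$, and let $J$ be the largest index with $s_J\le h$. Guess the end points of consecutive intervals $N_0,\dots,N_J$ of $N$ that contain $s_0,b,\dots,b$ members of $C$. This is cheap, since $J\le1/\eta$. From now on we analyze the correct end points.

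Let $\mathcal G_0$ consist of all $s_0$-subsets of $N_0$. For a $b$-set $T\subset N_{i+1}$, put

$$\mathcal G_i(T)=\{S\in\mathcal G_i:Y(T,S)\ge(1-a)s_ibD\}.$$

Call $T$ *admissible* if $|\mathcal G_i(T)|\le2e^{-(1-3a)s_ibD}|\mathcal G_i|$, and define

$$\mathcal G_{i+1}=\{S\cup T:T\text{ admissible},\ S\in\mathcal G_i(T)\}.$$

We have $2b\sum_{i<J}s_i=s_J^2-s_0^2-Jb^2$. Therefore, for every network,

$$\begin{aligned}\log|\mathcal G_J|&\le s_JL'-(1-3a)bD\sum_{i<J}s_i+o(m^2D)\\&\le-\frac{s_J}2(s_JD-2L')+(2a+\eta)m^2D.\end{aligned}$$

For small $\eta$, we have $s_J\ge m/4$ and $s_JD-2L'\ge\kappa mD/3$. The right side is then negative, so $\mathcal G_J$ is empty.

**Step 3: the stage at which the community is lost reveals part of it.** Let $T_i=C\cap N_i$ and $S_i=T_0\cup\dots\cup T_i$. By (S.3), outside a negligible event,

$$Y(T_{i+1},S_i)\ge(1-a)s_ibD\quad\text{for all }i<J.$$

Now $S_0\in\mathcal G_0$ and $S_J\notin\mathcal G_J$. Hence, for some $i$, the family $\mathcal G_i$ is nonempty and $T_{i+1}$ is inadmissible.

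For each fixed $i$, the edges from $T_{i+1}$ to the earlier intervals are independent of $\mathcal G_i$. If $S\in\mathcal G_i$ has $|S\cap C|<\alpha m$, then (S.1) and (S.2) give

$$\mathbb Ee^{Y(T_{i+1},S)}\le e^{B_1\alpha mbD}\le e^{as_ibD}.$$

Thus $S\in\mathcal G_i(T_{i+1})$ with probability at most $e^{-(1-2a)s_ibD}$. By Markov's inequality, outside a negligible event and for all $i$, the family $\mathcal G_i(T_{i+1})$ contains at most $e^{-(1-3a)s_ibD}|\mathcal G_i|$ such sets.

At the inadmissible stage, the sets with $|S\cap C|\ge\alpha m$ therefore make up a fraction of $\mathcal G_i$ that is at least $e^{-s_ibD}\ge e^{-2\eta m^2D}$. Guess $i$, draw $S$ uniformly from $\mathcal G_i$, guess $S\cap C$, and add it to $K$. This is cheap and keeps $|K|\le m$.

Finally, the exceptional events remain negligible after a union over the at most $2^{m/\eta}$ sets $K$. ∎

### S3. Proof of Proposition 2

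At most $\Gamma^2/\beta$ sets are heavy in each round. This gives the bound on the size of the output.

**The contests.** Condition on $\mathcal F\ni C_0$. A contest between $C_0$ and $S$ uses at least $\delta^2m|S|/2$ pairs of the second copy, either all inner or all crossing. These are independent of $\mathcal F$. By (S.2) with $t=1/2$, the set $C_0$ loses with probability at most

$$\exp(-c_0\epsilon^2\delta^2m|S|D/2)\le e^{-2\gamma|S|mD}.$$

By (3.1), $C_0$ is undefeated outside a negligible event.

In that case, every undefeated set is close to or apart from $C_0$. By maximality, $\mathcal V$ contains a close set $S^*$. It is unique, because two sets close to $C_0$ cannot be apart. Also $|S^*\triangle C_0|\le2\delta k_0$.

Any $\lfloor\delta m\rfloor+1$ nodes lie together in at most one set of $\mathcal V$. As $L\le mD/2$,

$$\log|\mathcal V|\le\log\binom n{\lfloor\delta m\rfloor+1}\le\delta m^2D.\tag{S.5}$$

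Call $u\in C$ *weak* if $Y_1(u,C_0)<(1-\epsilon)k_0D_1$, and *displaced* if $Y_1(u,S^*)<Y_1(u,C_0)-\epsilon k_0D_1$. A node that is neither weak nor displaced supports $S^*$.

**Lemma 1.** *Fix a family $\mathcal V$ as above and a set $H\subset C$. Suppose that the pairs between $H$ and $V_0$ in the first copy have their product law.*

*(i) All nodes of $H$ are displaced with probability at most $\Gamma^{-d|H|}$.*

*(ii) Assign to each node of $H$ exactly $j\le d$ distinct sets of $\mathcal V\setminus\{S^*\}$. All nodes support all their assigned sets with probability at most $(\Gamma e^{-jz})^{|H|}$.*

*Proof.* For (i), the sum $\sum_{u\in H}\{Y_1(u,C_0)-Y_1(u,S^*)\}$ involves at most $2\delta k_0|H|$ pairs, with coefficients in $[-2,2]$. Multiply it by $4d$ and apply (S.1) and Markov's inequality. For small $\delta$, the probability is at most

$$\exp\{k_0|H|(2\delta B_{8d}D-4d\epsilon D_1)\}\le\Gamma^{-d|H|}.$$

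For (ii), add the $j|H|$ statistics $Y_1(u,S)$. The sets are apart from each other and from $C_0$. So all but at most $d^2\delta m|H|$ of the pairs involved are crossing pairs with coefficient one, and the rest have coefficients at most $2d$. The exponential moment is at most $\exp(B_{2d}d^2\delta m|H|D)\le\Gamma^{|H|}$. Markov's inequality finishes the proof. ∎

**The voting rounds.** Suppose that the split is useful. Round $i$ multiplies the total weight by at most $1+\beta|U_i|$, so the final total is at most $e^m|\mathcal V|$. By (S.5), the number of rounds in which the weight of $S^*$ increases is at most

$$\frac{m+\delta m^2D}{\epsilon mD}\le\frac M8.\tag{S.6}$$

For each group meeting $C$, let $u_i$ be its first member of $C$. Let $Z_i$ be the $\pi_i$-weight of the light sets other than $S^*$ that $u_i$ supports. Call round $i$ *spoiled* if $u_i$ is displaced or $Z_i>\beta/(2\Gamma)$.

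Condition on $\mathcal V$ and the earlier rounds. The edges from $u_i$ to $V_0$ have not been used. Put $\tau=\beta/\Gamma^2$. Since $z\ge L+3\epsilon mD$, Lemma 1(ii) shows that $u_i$ supports $j$ given sets other than $S^*$ with probability at most $\tau^j$, for $1\le j\le d$.

Draw $d$ sets independently from $\pi_i$. The probability that all are light and exactly $j$ are distinct is at most $\binom dj(d\tau)^{d-j}$. Hence

$$\mathbb EZ_i^d\le\sum_j\binom dj(d\tau)^{d-j}\tau^j\le\{(d+1)\tau\}^d.$$

The conditional probability that the round is spoiled is thus at most $\{2(d+1)/\Gamma\}^d+\Gamma^{-d}\le\Gamma^{-d/2}$. By the choice of $d$,

$$\mathbb P(\text{at least }M/8\text{ rounds are spoiled})\le2^M\Gamma^{-dM/16}\le e^{-m^2D/\epsilon}.\tag{S.7}$$

By (S.3) and independence, the event that at least $M/8$ of the $u_i$ are weak is also negligible.

Outside these events, there are at least $M/4$ rounds in which $u_i$ is selective and supports $S^*$. In each of them, $S^*$ is heavy or its weight increases. By (S.6), it is heavy in at least $M/8$ rounds. ∎

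### S4. Proof of Theorem 1

Let $t$ attain the maximum defining $\Lambda$, and put $g=\Lambda/m\in[c_0D,D]$. Then $jI_t-tL\ge jg$ for $j\ge m$, and $jI_t-tL\ge jg-\epsilon mD$ for $j\ge m_0$. We repeatedly use that $je^{-jx}$ decreases in $j$ for $j\ge1/x$.

**Initialization.** A split is unsafe with probability at most $2^k(4\theta)^{\epsilon k-1}\le e^{-m/\epsilon}$. It fails to be useful with probability at most $2^M\{1-3M/(2m)\}^{m-1}\le e^{-M/2}$. So the probability that no repetition is useful is at most $e^{-m/\epsilon}$.

Call $S$ *right* if $|S\triangle C|\le2\epsilon k$, and *wrong* if $|S|\ge m_0$ and $|S\cap C|\le\delta m$. Let $\Omega$ be the event that every set in $\mathcal L$ is right or wrong, and at least one is right. Since $D$ is bounded, Proposition 2 gives

$$\mathbb P(\Omega^c)\le e^{-2mD}\le\beta e^{-\Lambda},\qquad|\mathcal L|\le\Gamma^3/\beta.$$

**Selection.** Condition on $\mathcal L$, with $\Omega$ holding. The edges of $v$ are independent of $\mathcal L$. Put $g'=g-B\epsilon D$ for a sufficiently large $B$. By (S.1), (S.2) and Markov's inequality, for $x\ge0$,

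$$\begin{aligned}\mathbb P\{Y(v,S)<L+\epsilon kD\}&\le e^{-kg'}&&\text{if }S\text{ is right},\\\mathbb P\{Y(v,S)\ge L+x\}&\le\beta e^{-c_0x-|S|g'}&&\text{if }S\text{ is wrong}.\end{aligned}$$

If $\tilde C$ is not right, then a fixed right set scores below $L+\epsilon kD$, or some wrong set scores at least this much. If $\tilde C$ is wrong, its own score is at least $L$. Since $|\hat C\triangle C|\le k+2|\tilde C|$, the case in which $\tilde C$ is not right contributes at most

$$ke^{-kg'}+\Gamma^3ke^{-c_0\epsilon kD-m_0g'}+2\Gamma^3m_0e^{-m_0g'}\le me^{-\Lambda+O(\epsilon)mD}$$

to the expected number of errors.

**Refinement.** Suppose that $\tilde C$ is right. Then $C$ takes part in the contests, and every participant is within distance $6\epsilon k$ of it. If $\hat C\ne C$, one of the two beats the other, so

$$|\hat C\triangle C|\le\max\{\rho(\hat C),\rho(C)\}=\rho(C).$$

Let $w^*$ be the largest $w\in[1,6\epsilon k]$ for which some set $W$ of size $w$ satisfies one of the following, or zero if there is none:

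(a) $W\subset C$ and $Y(W,C\setminus W)<wL$;

(b) $W\cap C=\emptyset$ and $Y(W,C)\ge w(L-\zeta kD)$;

(c) $W\cap C=\emptyset$ and $Y(W,Z)<-\zeta wkD$ for some $Z\subset C$ with $|Z|\le w$.

If $S$ beats $C$, the larger difference $W$ satisfies one of these conditions, with $Z=C\setminus S$ in (c). Hence $\rho(C)\le2w^*$.

Put $\mu=ek\exp(-kg+\zeta kD)$. By (S.2) and union bounds, the probabilities of (a) and (b) are at most

$$(ek/w)^we^{w\{tL-(k-w)I_t\}}\quad\text{and}\quad(en/w)^we^{-w\{(1-t)(L-\zeta kD)+kI_t\}}.$$

Each is at most $(\mu/w)^w$ when $6\epsilon\le\zeta$.

In (c), there are at most $(ek/w)^{2w}e^{wL}$ choices of $(W,Z)$. By (S.1) with $s=4/\zeta$, each has probability at most $\exp\{(6\epsilon B_s-4)wkD\}\le e^{-3wkD}$. So (c) has probability at most $(\mu/w)^{2w}$. It follows that

$$\mathbb Ew^*\le2\mu+3\sum_{w>2\mu}w(\mu/w)^w\le8\mu\le8em\,e^{-\Lambda+\zeta mD}.$$

Adding the three contributions and dividing by $n$ proves the theorem. ∎

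### S5. Proofs of Theorem 2 and the corollaries

**Theorem 2(i).** Take an Erdős–Rényi background. Choose $k\in\{m,m+1\}$ uniformly, and then choose $C$ uniformly. Condition on $v$. For each $m$-set $S\ni v$ and each $u\notin S$, the decision about $u$ is a test between $C=S$ and $C=S\cup\{u\}$. The two laws differ on $m$ pairs, whose joint laws we call $Q$ and $P$, respectively. There are $\binom{n-1}{m-1}(n-m)=\binom{n-1}mm$ choices of $(S,u)$. Summing the testing errors gives

$$R_n\ge\frac1{2n}\sum_x\min\{(n-m)Q(x),mP(x)\}\ge\frac\beta4\,\mathbb E_P\min(e^{L-Y},1),$$

where $Y=\log(P/Q)$.

The maximizer $t$ defining $\Lambda$ is interior. Under the law $P_t\propto e^{-tY}P$, the variable $Y$ therefore has mean $L$, and its variance is $O(mD)$. By a change of measure and Jensen's inequality,

$$\mathbb E_P\min(e^{L-Y},1)\ge e^{-\Lambda}\,\mathbb E_{P_t}e^{-|Y-L|}\ge e^{-\Lambda-O(\sqrt{mD})}.\qquad∎$$

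**Theorem 2(ii).** Suppose that $mD\le(2-4a)L$ for a fixed $a\in(0,1/2)$. Then $L\to\infty$. Let $C$ be a uniform $m$-set, with the same background. Comparison with the Erdős–Rényi law gives

$$\mathcal I(C;A\mid v)\le\binom m2D\le(1-2a)mL.$$

Given $v$, there are at least $e^{(m-1)L}$ possible communities. A Hamming ball of radius $am$ contains at most $e^{amL+O(m)}$ of them. By Fano's inequality,

$$\mathbb P(|\hat C\triangle C|\le am)\le\frac{1-2a}{1-a}+o(1).\qquad∎$$

**Corollary 1.** Let $\zeta\to0$ slowly in Theorem 1, and apply Theorem 2(i). The second claim follows from $I_{t^*}\asymp D$ and

$$mI_{t^*}+c_0L\le\Lambda+L\le mI_{t^*}+L.\qquad∎$$

**Corollary 2.** Compute the seeded estimator $\hat C_v$ for every $v\in[n]$, and put $h=\lceil m/(1+\epsilon)\rceil$. For each set $S$, let $H(S)$ consist of $h$ nodes $v$ with the smallest values of $|\hat C_v\triangle S|$. Let $r(S)$ be the largest of these $h$ values. Scan all sets in increasing order of $r$, and keep $S$ if $H(S)$ is disjoint from $H(S')$ for every set $S'$ already kept. At most $n/h$ sets are kept.

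Some kept $S$ has $r(S)\le r(C)$ and $H(S)\cap H(C)\ne\emptyset$. Therefore

$$|S\triangle C|\le2r(C)\le\frac2{k-h+1}\sum_{v\in C}|\hat C_v\triangle C|.$$

Since $k-h+1\ge\epsilon k/(1+\epsilon)$, Theorem 1 gives the upper bound.

For the lower bound, take a block model with $\lfloor1/\beta\rfloor$ disjoint blocks of size $m$, with edge probability $p$ within blocks and $q$ elsewhere. Every block can serve as $C$. A set is at distance less than $m$ from at most one block. Averaging over the blocks proves the claim. ∎

**Corollary 3.** Delete each edge independently with a small fixed probability $a$. The parameters become $1-a$ and $(1-a)/2$, and their divergence tends to $\log2$ as $a\to0$. So Assumptions 1 and 2 hold for small $a$. Theorem 1 and Corollary 2 bound the expected number of errors by $me^{-cm}\to0$, for some $c>0$. ∎

### S6. Proof of Theorem 3

**Part (i).** We adapt the row and column construction of Steinhardt (2017) and bound its mutual information.

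The hypothesis gives $m^2D/n\to0$. Hence $r=\lfloor n/\{(1+\epsilon)m\}\rfloor\to\infty$. Give each node an independent uniform position in $[r]^2$. Link two nodes with probability $p$ if they share a row or a column, and with probability $q'=q-\Delta/(r-1)$ otherwise. Choose $v$ uniformly from $[n]$, and let a fair coin decide whether $C$ is its row or its column. Given $C$, the seed is uniform on $C$ and independent of the network.

With probability $1-o(1)$, both lines through $v$ have size in $[m,(1+2\epsilon)m]$ and share at most $\epsilon m$ nodes. The coin is independent of the positions, $A$ and $v$. So every estimator satisfies

$$\mathbb E\big[\min(|\hat C\triangle C|,2m);\ m\le k\le(1+2\epsilon)m\big]\ge(1-\epsilon-o(1))m.\tag{S.8}$$

Condition on such a $C$, which by symmetry we take to be a row. The inner pairs have the law required by (2.1). Given the columns of the members, the vectors of edges from the outside nodes to $C$ are independent and identically distributed. Let $\chi^2$ be the chi-square divergence of one such vector from $\mathrm{Bern}(q)^{\otimes k}$.

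A member in column $l$ is linked to an outside node in column $j$ with probability $q+\Delta a_j$, where $a_j=(r\mathbb I\{l=j\}-1)/(r-1)$. Over a uniform $l$, we have $\mathbb Ea_j^2=1/(r-1)$, and $\mathbb Ea_ja_{j'}=-1/(r-1)^2$ for $j\ne j'$. With $x=\Delta^2/\{q(1-q)\}=O(D)$, this yields

$$1+\mathbb E\chi^2=\frac1r\Big(1+\frac x{r-1}\Big)^k+\frac{r-1}r\Big(1-\frac x{(r-1)^2}\Big)^k=1+O\Big(\frac{m^2D^2}{r^3}\Big).$$

By convexity, the Kullback–Leibler divergence of the law of $A_C$ from (2.1) is at most $n\mathbb E\chi^2=O(m^5D^2/n^2)=o(1)$.

Next, $A_C$ and $A_{-C}$ are independent given the positions. Comparing the conditional law of $A_C$ with (2.1) therefore gives

$$\mathcal I(A_C;A_{-C})\le kn\{D/r+D(q'\|q)\}\le(1+4\epsilon)m^2D.$$

By Pinsker's inequality and maximal coupling, there is a Markov kernel, acting on $A_C$ alone, that changes it with probability $o(1)$ and makes (2.1) exact. This does not increase the mutual information, and it changes the left side of (S.8) by $o(m)$.

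Finally, keep the background with probability $\lambda/(1+4\epsilon)$, and replace it by the empty graph otherwise. Mutual information is convex in the channel, so it is now at most $\lambda m^2D$. By (S.8),

$$R_n(\lambda)\ge\frac{1-\epsilon-o(1)}{1+4\epsilon}\,\lambda\beta.$$

Let $\epsilon\to0$. ∎

**Part (ii).** Run Algorithm 2 once on the whole network, but let $\mathcal F$ consist of all subsets of $V_0$ with size in $[m_0,2m]$. This family satisfies (3.1), since $L=o(mD)$. The output $\mathcal L$ has at most $\Gamma^3$ sets, and it uses no pair of the first copy within $V_0$. If $v$ supports exactly one set of $\mathcal L$, return that set. Otherwise return $\emptyset$.

Let $\mathbb P$ be the true law, including the randomness of the algorithm. Let $\mathbb P_0$ be the law obtained by replacing $A_{-C}$ with an independent copy. Their Kullback–Leibler divergence is at most $\lambda m^2D$. So every bounded variable $X$ and every event $F$ satisfy

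$$\mathbb EX\le\lambda m^2D+\log\mathbb E_0e^X,\qquad\mathbb P(F)\le\frac{\lambda m^2D+\log2}{\log\{1/\mathbb P_0(F)\}}.\tag{S.9}$$

Let $\Omega_1$ be the event that the split is safe and useful, $C_0$ is undefeated, and fewer than $M/8$ of the $u_i$ are weak. This event involves only the split and the pairs touching $C$. It therefore has the same probability, $1-o(1)$, under both laws.

On $\Omega_1$, the family $\mathcal V$ has the structure stated in Proposition 2, and $S^*\in\mathcal L$ unless at least $M/8$ rounds are spoiled. By (S.7) and (S.9), this last event has $\mathbb P$-probability $O(\epsilon)$.

Under $\mathbb P_0$, condition on the split, the second copy, and the pairs of the first copy that touch the groups. These determine $\Omega_1$, $\mathcal V$ and $\mathcal L$. On $\Omega_1$, Lemma 1 applies to every $H\subset C_0$. By its part (i), the probability that at least $\epsilon m$ nodes of $C_0$ are displaced is at most $2^k\Gamma^{-d\epsilon m}\le e^{-m^2D/\epsilon}$. By (S.9), this event has $\mathbb P$-probability $O(\epsilon)$. Also, by (S.3), a safe split has $o(m)$ weak nodes in expectation under either law.

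Thus, outside an event of $\mathbb P$-probability $O(\epsilon)$, the event $\Omega_1$ holds, $S^*\in\mathcal L$, and $v$ lies in $C_0$ and supports $S^*$. The exceptional event contributes $O(\epsilon m)$ expected errors, since the number of errors never exceeds $4m$.

Let $N$ count the nodes of $C_0$ that support some set of $\mathcal L\setminus\{S^*\}$, with $N=0$ outside $\Omega_1$. Lemma 1(ii) with $j=1$ and a union bound give

$$\mathbb P_0(N\ge h)\le2^k(\Gamma^4e^{-z})^h.$$

Put $a=z-4\epsilon mD=(1-O(\epsilon))mD$. Then $\mathbb E_0e^{aN}\le1+k2^k$, and (S.9) yields

$$\mathbb EN\le\frac{\lambda m^2D+O(m)}a\le(\lambda+O(\epsilon))m.$$

Given the network and the randomness of the algorithm, the seed is counted by $N$ with probability $N/k$. Outside the exceptional event, such a seed produces the output $\emptyset$, which makes $k$ errors. Every other seed produces $S^*$, which makes at most $2\epsilon k$ errors. Hence

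$$\mathbb E|\hat C\triangle C|\le\mathbb EN+O(\epsilon m)\le(\lambda+O(\epsilon))m.$$

Let $\epsilon\to0$. ∎

## References

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 42*, 273–325.

Błasiok, J., R.-D. Buhai, P. K. Kothari, and D. Steurer (2024). Semirandom planted clique and the restricted isometry property. *Proceedings of FOCS*. arXiv:2404.14159.

Brennan, M., G. Bresler, and W. Huleihel (2019). Universality of computational lower bounds for submatrix detection. *Proceedings of COLT*.

Buhai, R.-D., P. K. Kothari, and D. Steurer (2023). Algorithms approaching the threshold for semi-random planted clique. *Proceedings of STOC*.

Charikar, M., J. Steinhardt, and G. Valiant (2017). Learning from untrusted data. *Proceedings of STOC*.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM 42*, 488–499.

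Feige, U. and J. Kilian (2001). Heuristics for semirandom graph problems. *Journal of Computer and System Sciences 63*, 639–671.

Gao, C., Z. Ma, A. Y. Zhang, and H. H. Zhou (2017). Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research 18*, 1–45.

Guruswami, V. and H.-P. Wang (2025). Semirandom planted clique via 1-norm isometry property. arXiv:2506.17916.

Hajek, B., Y. Wu, and J. Xu (2017). Information limits for recovering a hidden community. *IEEE Transactions on Information Theory 63*, 4729–4745.

Liu, B., J. Wang, and M.-C. Yue (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

Steinhardt, J. (2017). Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120.

Yuan, Q., B. Liu, D. Li, and Y. Ma. Community extraction of network data under stochastic block models. *Statistica Sinica*. doi:10.5705/ss.202022.0372.

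Zhang, A. Y. and H. H. Zhou (2016). Minimax rates of community detection in stochastic block models. *The Annals of Statistics 44*, 2252–2280.

Zhao, Y., E. Levina, and J. Zhu (2011). Community extraction for social networks. *Proceedings of the National Academy of Sciences 108*, 7321–7326.
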